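# Topology of the zero set of the gap function for Minty vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a Minty vector variational inequality are the zeros of its set-valued gap function. With one criterion they form a convex set. We determine what remains of this property for several criteria, for continuous data on compact convex subsets of $\mathbb R^n$. If the ordered space has dimension $m\le n$ and $k=n-\lfloor n/m\rfloor$, then every nonempty compact solution set has zero reduced Čech cohomology in degrees at least $k$, and every nonempty compact subset of $\mathbb R^k$ is homeomorphic to a solution set. For monotone problems, with $n$ unrestricted, we obtain a complete classification: a space is homeomorphic to a solution set if and only if it is a point or a finite-dimensional Polish space containing an arc. Three Lipschitz monotone criteria on a polytope produce all these spaces, whereas two monotone criteria produce at most three connected components.

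**Keywords:** Minty vector variational inequality; gap function; solution set; monotone map; semiconvex set

## 1 Introduction

Vector variational inequalities were introduced by Giannessi [1]. Their Minty form (for short, MVVI) has a special role, because for gradients of convex functions its solutions are exactly the efficient solutions of the associated vector optimization problem [2].

Chen, Goh and Yang [3] proposed set-valued gap functions for vector variational inequalities. Meng and Li [4] studied the corresponding gap function $N$ of (MVVI) by tangent cones. Xue and Zhang [5] estimated its coderivatives and computed them under additional selection assumptions. This work is modelled on the scalar case, where $N$ is a supremum of affine functions. The scalar gap function is therefore convex for every operator, and so are its level sets and the solution set $N^{-1}(0)$. In the vector case the supremum is replaced by a set of efficient points. This raises a question that comes before any calculus for $N$: what takes the place of convexity, and which sets can $N^{-1}(0)$ be?

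The known structural results mostly concern connectedness for the Stampacchia form. Lee et al. [6] treated strongly monotone problems. Yen and Yao [7] proved that bounded solution sets of monotone affine problems are connected. Hieu [8] obtained this for the weak and proper solution sets of continuous monotone problems, and estimated the number of components in the affine case [9]. Efficient sets of convex problems on compact sets are also connected [10]. One might therefore expect the solution set of a monotone (MVVI) on a compact convex set to be connected. We shall see that this is far from true.

Motivated by [5] and [7, 8], we answer the question in two settings. In both, the data are continuous and the feasible set is a compact convex subset of $\mathbb R^n$.

First, we fix $n$ and the dimension $m\le n$ of the ordered space, and we assume no monotonicity. We characterize geometrically the nonempty compact solution sets lying in the interior of the feasible set. The answer does not depend on the ordering cone. We then show that their topology is governed by
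$$k=n-\lfloor n/m\rfloor .$$
Their reduced Čech cohomology vanishes from degree $k$ on, and every nonempty compact subset of $\mathbb R^k$ occurs up to homeomorphism. For $m=1$ we have $k=0$, in agreement with convexity.

Second, we assume monotonicity and let $n$ vary. We prove that the solution sets are, up to homeomorphism, exactly the one-point space and the finite-dimensional Polish spaces that contain an arc. Three criteria suffice and two do not. The construction uses one Lipschitz criterion that need not be differentiable. For affine monotone data we prove a weaker statement: every nonempty compact basic semialgebraic set occurs as an open and closed part of a solution set.

Some ideas come from other fields. The geometric notion that we use is Zelinskii's semiconvexity [11]. The number $n-\lfloor n/m\rfloor$ also appears in the vanishing theorems of Diederich and Fornæss [12] for $q$-convexity with corners, and Theorem 3.2 can be viewed as a real counterpart of them. The operator in Lemma 4.1 was suggested by the projective invariance of expansive infinitesimal motions, which is familiar in rigidity theory.

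The paper is arranged in the following way. Section 2 collects definitions and standard facts. Section 3 treats the level sets of the set-valued map that generates $N$, without monotonicity. Section 4 contains the classification for monotone problems, followed by the two-criteria and affine cases.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A^*$ for the adjoint of a linear map $A$, and $\operatorname{gph}$ for the graph of a set-valued map. The sphere $\mathbb S^n$ is identified with $\mathbb R^n\cup\{\infty\}$. The symbol $\check H^j$ denotes reduced Čech cohomology with integer coefficients. An arc is a space homeomorphic to $[0,1]$. A Polish space is a separable, completely metrizable space, and its dimension means covering dimension.

## 2 Basic definitions and preliminaries

Throughout, $K\subset\mathbb R^n$ is a nonempty compact convex set and $F:K\to L(\mathbb R^n,\mathbb R^m)$ is continuous. The cone $S\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. Its dual cone is $S^+$, and we fix $e\in\operatorname{int}S$. When $S=\mathbb R^m_+$, the rows $F_1,\dots,F_m:K\to\mathbb R^n$ of $F$ are called the criteria.

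**Definition 2.1** [2, 4, 5] A point $x\in K$ solves (MVVI) if
$$F(z)(z-x)\notin -S\setminus\{0\},\qquad \forall z\in K.$$
The solution set is denoted by $\operatorname{Sol}(F,K)$. For $x\in K$, put
$$G(x)=\{F(z)(x-z)\mid z\in K\},\qquad N(x)=\{y\in G(x)\mid G(x)\cap(y+S)=\{y\}\}.$$
The map $N$ is the gap function of (MVVI).

Since $0\in G(x)$, we have
$$\operatorname{Sol}(F,K)=N^{-1}(0)=\{x\in K\mid G(x)\cap(S\setminus\{0\})=\emptyset\}. \tag{1}$$
We say that $z$ *rejects* $x$ if $F(z)(x-z)\in S\setminus\{0\}$.

**Definition 2.2** The map $F$ is monotone if $(F(x)-F(z))(x-z)\in S$ for all $x,z\in K$. For $S=\mathbb R^m_+$, this means that every criterion is monotone.

For $\lambda\in S^+$, let
$$\Sigma(\lambda)=\{x\in K\mid \langle\lambda,F(z)(x-z)\rangle\le0,\ \forall z\in K\}.$$
The following scalarization facts are standard.

**Proposition 2.1** *Let $F$ be monotone.*

(i) *The set $\Sigma(\lambda)$ is nonempty, compact and convex, and the map $\Sigma$ has a closed graph. Moreover, $x\in K$ belongs to $\Sigma(\lambda)$ if and only if $\langle F(x)^*\lambda,z-x\rangle\ge0$ for all $z\in K$.*

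(ii) *We have*
$$\bigcup_{\lambda\in\operatorname{int}S^+}\Sigma(\lambda)\subset\operatorname{Sol}(F,K)\subset\bigcup_{\lambda\in S^+\setminus\{0\}}\Sigma(\lambda).$$

*Proof* Part (i) follows from the definition, Minty's lemma and the Hartman–Stampacchia theorem [13]. The first inclusion in (ii) holds because every $\lambda\in\operatorname{int}S^+$ is positive on $S\setminus\{0\}$.

Let $x$ be a solution. If $F(x)(x-z)\in\operatorname{int}S$ for some $z\in K$, then by continuity $x+t(z-x)$ rejects $x$ for small $t>0$. Hence the convex set $F(x)(x-K)$ misses $\operatorname{int}S$. Separation and (i) give the second inclusion. □

**Definition 2.3** [11] A *half-flat* of dimension $d\ge1$ is a set $p+V+\mathbb R_+v$, where $V$ is a linear subspace of dimension $d-1$ and $v\notin V$. A set $C\subset\mathbb R^n$ is *$d$-semiconvex* if every point outside $C$ lies in a $d$-dimensional half-flat disjoint from $C$.

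We also need the following facts from topology.

**Proposition 2.2** [14–17]

(i) *Every $G_\delta$ subset of a Euclidean space is a finite-dimensional Polish space. Every finite-dimensional Polish space is homeomorphic to a $G_\delta$ subset of a cube $[0,1]^j$.*

(ii) *Every finite open cover $\{O_a\}$ of $\mathbb S^i$ admits a closed cover $\{P_a\}$, with $P_a\subset O_a$, such that each point lies in at most $i+1$ of the sets $P_a$.*

(iii) *(Alexander duality) For a nonempty compact set $C\subset\mathbb R^n$, we have $\check H^j(C)\cong\widetilde H_{n-1-j}(\mathbb S^n\setminus C)$.*

(iv) *The image of a nonconstant path in a metric space contains an arc.*

## 3 Level sets of a set-valued map

In this section $F$ need not be monotone. We assume that $1\le m\le n$ and put
$$q=\lfloor n/m\rfloor,\qquad k=n-q.$$
The word *semiconvex* will mean $(n-m+1)$-semiconvex.

For a set $D\subset\mathbb R^m$ with $D+S\subset D$, define the level set
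$$\mathcal L(D)=\{x\in K\mid G(x)\cap D=\emptyset\}.$$
Since $G(x)$ is compact, $G(x)\subset N(x)-S$. Thus $G$ may be replaced by $N$ in this definition. The choices $D=S\setminus\{0\}$, $D=\operatorname{int}S$ and $D=\varepsilon e+\operatorname{int}S$ give the solutions, the weak solutions and the $\varepsilon$-approximate weak solutions, respectively.

**Lemma 3.1** *Every level set $\mathcal L(D)$ is semiconvex.*

*Proof* A point outside $K$ lies in a closed half-space disjoint from $K$. Let $p\in K\setminus\mathcal L(D)$, and choose $z\in K$ with $F(z)(p-z)\in D$. Since $D+S\subset D$, the set
$$p+F(z)^{-1}(\mathbb R_+e)$$
misses $\mathcal L(D)$. If $F(z)$ is surjective, this set is a half-flat of dimension $n-m+1$. Otherwise $\dim\ker F(z)\ge n-m+1$, and the set contains such a half-flat through $p$. □

**Lemma 3.2** *Let $C\subset\mathbb R^n$ be compact, and let $p$ lie in an $(n-m+1)$-dimensional half-flat disjoint from $C$. Then there are a point $z$, as close to $p$ as we wish, and a surjective linear map $A:\mathbb R^n\to\mathbb R^m$ such that*
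$$A(p-z)\in\operatorname{int}S,\qquad A(C-z)\cap S=\emptyset. \tag{2}$$

*Proof* After shrinking the half-flat, we may write it as $p+V+\mathbb R_+v$. Choose a surjective linear map $A_0$ with kernel $V$ and $A_0v=e$. The compact set $A_0(C-p)$ misses the ray $\mathbb R_+e$. The same holds for $A_0(C-z)$ if $z=p-\delta v$ and $\delta>0$ is small.

Take $\lambda\in\operatorname{int}S^+$ with $\langle\lambda,e\rangle=1$. The set $Q=\{y\in S\mid\langle\lambda,y\rangle=1\}$ is a compact base of $S$. For $\varepsilon>0$, the linear map
$$T_\varepsilon y=\langle\lambda,y\rangle e+\varepsilon\bigl(y-\langle\lambda,y\rangle e\bigr)$$
is invertible and fixes $e$. The cone $T_\varepsilon(S)$ is generated by $e+\varepsilon(Q-e)$. By compactness, it misses $A_0(C-z)$ when $\varepsilon$ is small. Then $A=T_\varepsilon^{-1}A_0$ satisfies (2), since $A(p-z)=\delta e$. □

Our first theorem is a converse of Lemma 3.1.

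**Theorem 3.1** *For a nonempty compact set $C\subset\operatorname{int}K$, the following are equivalent.*

(i) *$C$ is $(n-m+1)$-semiconvex.*

(ii) *$C=\operatorname{Sol}(F,K)$ for some continuous $F$.*

(iii) *$C=\operatorname{Sol}(F,K)$ for some $F$ of class $C^\infty$ on $\mathbb R^n$.*

*Proof* By Lemma 3.1, only (i)⇒(iii) needs proof.

For every $p\in K\setminus C$ there are a linear map $A$ and a point $z\in\operatorname{int}K$ that satisfy (2) and
$$\|z-p\|<\tfrac12\operatorname{dist}(p,C).$$
For $p\in\operatorname{int}K$, this follows from Lemma 3.2. A boundary point $p$ of $K$ lies outside $\operatorname{conv}C$, so there is $a$ with $\langle a,p\rangle>\max_{x\in C}\langle a,x\rangle$. In this case take $Ax=\langle a,x\rangle e$, and take $z$ near $p$ on the open segment from $p$ to a point of $C$.

The compact sets
$$K_l=\{p\in K\mid 2^{-l-1}\le\operatorname{dist}(p,C)\le2^{-l}\},\qquad l\in\mathbb Z,$$
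cover $K\setminus C$ and are empty for all sufficiently negative $l$. Cover each $K_l$ by finitely many open sets $\{x\mid A(x-z)\in\operatorname{int}S\}$ chosen as above at points of $K_l$. Small displacements of the finitely many points $z$ preserve this cover and all the strict conditions. Treating the indices $l$ in increasing order, we may therefore make all the chosen points distinct. Enumerate the resulting pairs as $(A_j,z_j)$.

A point $z_j$ chosen for $K_l$ has distance between $2^{-l-2}$ and $2^{-l+1}$ from $C$. Hence each $z_j$ is isolated among the chosen points. Take pairwise disjoint open balls $B_j\subset K$, centred at $z_j$, so small that
$$A_j(C-z)\cap S=\emptyset,\qquad\forall z\in B_j.$$
Choose smooth functions $\beta_j\ge0$ with compact support in $B_j$ and $\beta_j(z_j)>0$. Scale them so that the derivatives of $\beta_jA_j$ of order at most $j$ are bounded by $2^{-j}$. Then $F=\sum_j\beta_jA_j$ is of class $C^\infty$.

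For $x\in C$ and $z\in K$, the vector $F(z)(x-z)$ is zero or lies outside $S$. Every $x\in K\setminus C$ is rejected by some $z_j$. Thus $\operatorname{Sol}(F,K)=C$. □

We next find the topological restriction imposed by semiconvexity.

**Theorem 3.2**

(i) *Let $C\subset\mathbb R^n$ be nonempty, compact and semiconvex. Then $\mathbb S^n\setminus C$ is $(q-1)$-connected, and $\check H^j(C)=0$ for all $j\ge k$.*

(ii) *Let a nonempty compact metric space $P$ be homotopy dominated by a level set $\mathcal L(D)$. That is, suppose there are continuous maps $\alpha:P\to\mathcal L(D)$ and $\beta:\mathcal L(D)\to P$ such that $\beta\alpha$ is homotopic to the identity. Then $\check H^j(P)=0$ for all $j\ge k$.*

*In particular, $\check H^j(N^{-1}(0))=0$ for $j\ge n-\lfloor n/m\rfloor$ whenever $N^{-1}(0)$ is nonempty and compact.*

*Proof* (i) Let $0\le i<q$, and let $f:\mathbb S^i\to\mathbb S^n\setminus C$ be continuous. Since $i<n$, we may assume after a small homotopy that $f$ misses $\infty$. By Lemma 3.2, $f(\mathbb S^i)$ is covered by finitely many sets
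$$W_a=\{x\mid A_a(x-z_a)\in\operatorname{int}S\},\qquad\text{where } A_a(C-z_a)\cap S=\emptyset.$$
By compactness, both the covering property and the disjointness persist under small changes of the matrices $A_a$. Since $qm\le n$, we can choose these changes so that the map
$$x\mapsto(A_ax)_{a\in I}\in(\mathbb R^m)^I$$
is surjective for every index set $I$ with at most $q$ elements.

By Proposition 2.2(ii), there is a closed cover $\{P_a\}$ of $\mathbb S^i$ with $f(P_a)\subset W_a$, such that each set $I(\theta)=\{a\mid\theta\in P_a\}$ has at most $q$ elements. For each $\theta$, choose $v_\theta$ with $A_av_\theta=e$ for all $a\in I(\theta)$. The sets $P_a$ are closed, so $I(\theta')\subset I(\theta)$ for $\theta'$ near $\theta$. A partition of unity now gives a continuous map $v:\mathbb S^i\to\mathbb R^n$ such that
$$A_av(\theta)=e\quad\text{whenever }\theta\in P_a.$$
In particular, $v$ never vanishes, and
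$$f(\theta)+tv(\theta)\in W_a\subset\mathbb R^n\setminus C,\qquad \theta\in P_a,\ t\ge0.$$
As $t\to\infty$, these maps tend uniformly to $\infty$. Thus $f$ is homotopic in $\mathbb S^n\setminus C$ to a constant.

It follows from the Hurewicz theorem that $\widetilde H_i(\mathbb S^n\setminus C)=0$ for $i<q$. Alexander duality gives $\check H^j(C)=0$ for $j\ge n-q$.

(ii) Put $C=\alpha(P)$. Let $\Omega$ be the union of all $(n-m+1)$-dimensional half-flats disjoint from $C$, and put $\widehat C=\mathbb R^n\setminus\Omega$. By definition, $\widehat C$ is semiconvex and $C\subset\widehat C\subset\operatorname{conv}C$. Lemma 3.1 gives $\widehat C\subset\mathcal L(D)$.

The set $\Omega$ is open. Indeed, for $p\in\Omega$, take $A$ and $z$ from Lemma 3.2. Every $x$ with $A(x-z)\in\operatorname{int}S$ lies in the half-flat $x+A^{-1}(\mathbb R_+e)$, which misses $C$. Hence $\widehat C$ is compact.

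The identity of $\check H^j(P)$ factors through $\check H^j(\widehat C)$, which vanishes for $j\ge k$ by (i). □

Part (ii) also applies to nonclosed solution sets that have the homotopy type of a finite complex, such as semialgebraic ones. Now we show that the threshold is exact.

**Theorem 3.3** *Every nonempty compact set $X\subset\mathbb R^k$ is homeomorphic to $\operatorname{Sol}(F,K)$ for a ball $K\subset\mathbb R^n$ and a map $F$ of class $C^\infty$. No level set $\mathcal L(D)$ is homotopy equivalent to $\mathbb S^k$. Thus $k=n-\lfloor n/m\rfloor$ is the largest integer for which the first assertion holds.*

*Proof* Put $r=n-qm$. Then $0\le r\le m-1$ and $k=q(m-1)+r$. Write $\xi\in\mathbb R^k$ as $(\xi^1,\dots,\xi^q,\xi^0)$, where $\xi^a\in\mathbb R^{m-1}$ for $a\ge1$ and $\xi^0\in\mathbb R^r$. Define an embedding by
$$\Phi(\xi)=\bigl(\xi,\|\xi^1\|^2,\dots,\|\xi^q\|^2\bigr)\in\mathbb R^k\times\mathbb R^q.$$
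We check that $\Phi(X)$ is semiconvex. Let $p=(\eta,s)\notin\Phi(X)$.

Suppose first that $s_a\ne\|\eta^a\|^2$ for some $a$. The set
$$\{(\xi,t)\mid \xi^a=\eta^a,\ (t_a-s_a)(s_a-\|\eta^a\|^2)\ge0\}$$
is a half-flat of dimension $n-m+1$. It contains $p$ and misses $\Phi(\mathbb R^k)$.

Otherwise $p=\Phi(\eta)$ with $\eta\notin X$. The affine function
$$h(\xi,t)=\sum_{a=1}^q\bigl(t_a-2\langle\eta^a,\xi^a\rangle+\|\eta^a\|^2\bigr)$$
satisfies $h(\Phi(\xi))=\sum_{a=1}^q\|\xi^a-\eta^a\|^2$. Hence the half-flat $\{h\le0,\ \xi^0=\eta^0\}$ meets $\Phi(\mathbb R^k)$ only at $p$. Its dimension is $n-r\ge n-m+1$.

Theorem 3.1, applied in a large ball, proves the first assertion. The second follows from Theorem 3.2(ii), since $\check H^k(\mathbb S^k)\ne0$. □

**Remark 3.1** If $m>n$, the statements about solution sets remain true with $m$ replaced by $n$. Indeed, if $z$ rejects $p$, then the ray $p+\mathbb R_+(p-z)$ contains no solution. So solution sets are $1$-semiconvex. For the constructions, let $F(z)$ take values in an $n$-dimensional subspace of $\mathbb R^m$ that contains $e$.

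The following example illustrates Theorems 3.1–3.3.

**Example 3.1** Let $m=2$ and $d\ge1$. A solution set in $\mathbb R^n$ can be homeomorphic to $\mathbb S^d$ if and only if $n\ge2d+1$. Thus a $2$-sphere first occurs in $\mathbb R^5$. In $\mathbb R^3$, the closed curve
$$\{(\cos\theta,\sin\theta,\cos^2\theta)\mid\theta\in\mathbb R\}$$
is a solution set. A round circle in $\mathbb R^3$ is not, because every half-plane through its centre meets it.

## 4 Zero sets of gap functions for monotone problems

We now let the dimension $n$ vary. The main result of this section is the following classification.

**Theorem 4.1** *For a topological space $X$, the following are equivalent.*

(i) *$X$ is homeomorphic to $\operatorname{Sol}(F,K)$ for some $n,m,S,K$ as in Section 2 and some continuous monotone $F$.*

(ii) *$X$ is a single point, or $X$ is a finite-dimensional Polish space containing an arc.*

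(iii) *$X$ is homeomorphic to $\operatorname{Sol}(F,K)$, where $K$ is a polytope, $S=\mathbb R^3_+$, the criterion $F_1$ is monotone and Lipschitz, and $F_2,F_3$ are affine with skew-symmetric linear parts.*

The proof needs two lemmas. The first gives a monotone operator that selects an arbitrary compact set of directions.

**Lemma 4.1** *Let $U$ be a polytope, $Z\subset U$ a nonempty compact set, and $\rho(u)=\operatorname{dist}(u,Z)$. On the polytope*
$$T=\{\sigma(1,u)\mid0\le\sigma\le1,\ u\in U\},$$
*define*
$$\Psi(\sigma(1,u))=\sigma\bigl(\rho(u)^2-\|u\|^2,\ u\bigr).$$
*Then $\Psi$ is monotone and Lipschitz, and*
$$\langle\Psi(t),t\rangle=\sigma^2\rho(u)^2\qquad\text{for }t=\sigma(1,u). \tag{3}$$

*Proof* For $t=\sigma(1,u)$ and $t'=\sigma'(1,u')$, we have
$$\langle\Psi(t),t'\rangle=\sigma\sigma'\bigl(\rho(u)^2-\|u\|^2+\langle u,u'\rangle\bigr).$$
This gives (3), and also
$$\langle\Psi(t)-\Psi(t'),t-t'\rangle=\bigl(\sigma\rho(u)-\sigma'\rho(u')\bigr)^2+\sigma\sigma'\bigl(\|u-u'\|^2-(\rho(u)-\rho(u'))^2\bigr).$$
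The right side is nonnegative because $\rho$ is $1$-Lipschitz.

The map $u\mapsto(\rho(u)^2-\|u\|^2,u)$ is bounded and Lipschitz on $U$. Moreover,
$$\sigma'\|u-u'\|\le\|\sigma u-\sigma'u'\|+|\sigma-\sigma'|\,\|u\|.$$
Hence $\Psi$ is Lipschitz on $T$. □

Next, let $B$ be a polytope containing the origin and another point $c$. Call a pair $(f,g)$ of affine functions *admissible* if
$$f(0)\le0,\qquad g(c)\le0,\qquad f(c)+g(0)\le0. \tag{4}$$
We identify a pair with its vector of coefficients. The admissible pairs then form a polyhedral convex cone. Each of them has the following property:
$$\text{there is }w\in[0,c]\text{ with }f(w)\le0\text{ and }g(w)\le0. \tag{5}$$
Indeed, take $w=0$ if $g(0)\le f(0)$, and take $w=c$ if $f(c)\le g(c)$. Otherwise $f(\theta c)=g(\theta c)$ for some $\theta\in(0,1)$. This common value equals
$$(1-\theta)f(\theta c)+\theta g(\theta c)=(1-\theta)^2f(0)+\theta(1-\theta)\bigl(f(c)+g(0)\bigr)+\theta^2g(c),$$
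which is nonpositive by (4).

For a pair $(f,g)$, put
$$R(f,g)=\{x\in B\mid(f(x),g(x))\in\mathbb R^2_+\setminus\{0\}\}.$$

**Lemma 4.2** *Let $X$ be a finite-dimensional Polish space containing an arc. Then there are a polytope $B$ containing $0$ and a point $c\ne0$, and a compact set $Z_0$ of admissible pairs, such that $X$ is homeomorphic to*
$$B\setminus\bigcup_{(f,g)\in Z_0}R(f,g).$$
*The set $Z_0$ can be chosen to contain $(0,0)$ and to have all coefficients in $[-1,1]$.*

*Proof* By Proposition 2.2(i), we may assume that $X$ is a $G_\delta$ subset of $[0,1]^j$. Its closure $\overline X$ is compact, and $\overline X\setminus X$ is a countable union of compact sets $C_l$. Let $\gamma:[0,1]\to\Gamma\subset X$ be a homeomorphism onto an arc. By the Tietze theorem, $\gamma^{-1}$ has a continuous extension $\tau_0:\overline X\to[0,1]$. Put $r=j+1$ and, for $\xi\in\overline X$,
$$d(\xi)=\min\{1,\operatorname{dist}(\xi,\Gamma)\},\qquad \tau(\xi)=\min\{1,\tau_0(\xi)+d(\xi)\},\qquad v(\xi)=d(\xi)(1,\xi)\in[0,1]^r.$$
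The function $\tau$ extends $\gamma^{-1}$ and vanishes only at $\gamma(0)$. The map $v$ vanishes on $\Gamma$, and it is nonzero and injective on $\overline X\setminus\Gamma$.

For a vector $v$, write $v^2=(v_1^2,\dots,v_r^2)$. Define
$$B=\{(s,a,b)\in\mathbb R\times\mathbb R^r\times\mathbb R^r\mid0\le s\le1,\ 0\le a_i\le s,\ 0\le b_i\le s\},$$
$$\Lambda=\{s(1,v,v^2)\mid0\le s\le1,\ v\in[0,1]^r\}\subset B,\qquad c=(1,0,0).$$
By the properties of $\tau$ and $v$, the continuous map
$$\Phi(\xi)=\tau(\xi)\bigl(1,v(\xi),v(\xi)^2\bigr)$$
is injective on $\overline X$. Thus it embeds $\overline X$ in $\Lambda$. Moreover, $\Phi(\Gamma)=[0,c]$.

We shall use the linear functions
$$h_v(s,a,b)=\sum_{i=1}^r(b_i-2v_ia_i+v_i^2s).$$
They satisfy
$$h_v\bigl(s(1,v',v'^2)\bigr)=s\|v'-v\|^2,\qquad h_v(c)=\|v\|^2. \tag{6}$$
We remove the points of $B\setminus\Phi(X)$ in three steps.

(a) Let $p=(\bar s,\bar a,\bar b)\in B\setminus\Lambda$. Then $\bar s>0$, and there is an index $i$ such that $\bar b_i\ne\alpha^2\bar s$, where $\alpha=\bar a_i/\bar s\in[0,1]$. Choose $0<\delta<|\bar b_i-\alpha^2\bar s|$. If $\bar b_i<\alpha^2\bar s$, take
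$$f=g=2\alpha a_i-\alpha^2s-b_i-\delta.$$
If $\bar b_i>\alpha^2\bar s$, take for $f$ and $g$ the two functions
$$b_i-\alpha^2s\pm2(a_i-\alpha s)-\delta.$$
In both cases $f(p)>0$, $g(p)>0$ and $f(0)=g(0)=-\delta$. At a point $s(1,v,v^2)$ of $\Lambda$, the value of $\min\{f,g\}$ is, respectively,
$$-s(v_i-\alpha)^2-\delta\qquad\text{or}\qquad s\bigl(v_i^2-\alpha^2-2|v_i-\alpha|\bigr)-\delta.$$
Both values are negative, so $R(f,g)$ misses $\Lambda$. Since $c\in\Lambda$, we may interchange $f$ and $g$ to obtain $g(c)<0$. Multiplying $g$ by a large positive number then makes the pair admissible without changing $R(f,g)$.

(b) Let $p=\bar s(1,v,v^2)\in\Lambda\setminus\Phi(\overline X)$. Since $[0,c]\subset\Phi(X)$, we have $\bar s>0$ and $v\ne0$. For $0<\delta<\bar s/2$ and $M\ge1$, take
$$f=\delta+(s-\bar s)-Mh_v,\qquad g=\delta-(s-\bar s)-Mh_v.$$
Then $f(p)=g(p)=\delta$. By (6), a point $s(1,v',v'^2)\in\Lambda\cap R(f,g)$ satisfies
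$$|s-\bar s|+Ms\|v'-v\|^2\le\delta.$$
Such points tend to $p$ as $\delta\to0$, uniformly in $M\ge1$. Fix $\delta$ so small that $R(f,g)$ misses the compact set $\Phi(\overline X)$ for all $M\ge1$. We have
$$f(0)=\delta-\bar s,\qquad g(c)=\delta-1+\bar s-M\|v\|^2,\qquad f(c)+g(0)=2\delta+1-M\|v\|^2.$$
Thus the pair is admissible for large $M$.

In (a) and (b), $R(f,g)$ is a neighbourhood of $p$ in $B$. Countably many of these sets therefore have union $B\setminus\Phi(\overline X)$.

(c) Let $\xi\in C_l$. Then $\xi\notin\Gamma$, so $v=v(\xi)\ne0$ and $\tau(\xi)>0$. Take
$$f=s-\frac{\tau(\xi)}2-\frac{h_v}{\|v\|^2},\qquad g=-h_v.$$
This pair is admissible, since $f(0)=f(c)+g(0)=-\tau(\xi)/2$ and $g(c)=-\|v\|^2$. Its value at $\Phi(\xi)$ is $(\tau(\xi)/2,0)$, so $\Phi(\xi)\in R(f,g)$.

Conversely, suppose that $\Phi(\xi')\in R(f,g)$ with $\xi'\in\overline X$. By (6), the inequality $g\ge0$ gives $h_v(\Phi(\xi'))=0$. The inequality $f\ge0$ then gives $\tau(\xi')>0$. Hence $v(\xi')=v(\xi)$, and so $\xi'=\xi$. We have shown that
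$$R(f,g)\cap\Phi(\overline X)=\{\Phi(\xi)\}.$$
As $\xi$ ranges over $C_l$, these pairs form a compact set.

Altogether we have countably many compact sets of admissible pairs, whose sets $R(f,g)$ have union $B\setminus\Phi(X)$. Multiplying a pair by a positive number preserves both admissibility and $R(f,g)$. Scale the $l$th compact set so that its coefficients are bounded by $1/l$. Let $Z_0$ be the union of the scaled sets and $\{(0,0)\}$. This set is compact, and $R(0,0)=\emptyset$. □

*Proof of Theorem 4.1* The implication (iii)⇒(i) is immediate.

(i)⇒(ii). By (1), the set $K\setminus\operatorname{Sol}(F,K)$ is the union over $l\ge1$ of the compact sets
$$\{x\in K\mid\exists z\in K:\ F(z)(x-z)\in S,\ \|F(z)(x-z)\|\ge1/l\}.$$
Hence the solution set is a $G_\delta$ set, and so it is a finite-dimensional Polish space.

Consider $\Sigma(\lambda)$ for $\lambda\in\operatorname{int}S^+$. If one of these sets has two points, the solution set contains a segment. Otherwise $\Sigma$ is single-valued on $\operatorname{int}S^+$. It is then continuous there, because its graph is closed and $K$ is compact. If it is not constant, its image contains an arc by Proposition 2.2(iv).

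It remains to treat the case where $\Sigma(\lambda)=\{p\}$ for all $\lambda\in\operatorname{int}S^+$. Then $F(z)(p-z)\in-S$ for every $z\in K$. Let $x$ be a solution, let $0<\theta\le1$, and put $x_\theta=\theta x+(1-\theta)p$. If $z$ rejected $x_\theta$, we would have
$$\theta F(z)(x-z)=F(z)(x_\theta-z)-(1-\theta)F(z)(p-z)\in(S\setminus\{0\})+S\subset S\setminus\{0\},$$
a contradiction. Thus the solution set contains $[p,x]$ for each of its points $x$. It is therefore a single point or contains an arc.

(ii)⇒(iii). For a single point, take $K$ to be a singleton. Otherwise take $B$ and $Z_0$ from Lemma 4.2. Let
$$U=\{(f,g,\eta)\mid(f,g)\text{ is admissible with coefficients in }[-1,1],\ 0\le\eta\le1\},\qquad Z=Z_0\times\{1\}.$$
Then $U$ is a polytope containing $0$. Let $\rho$, $T$ and $\Psi$ be given by Lemma 4.1. Note that $\rho(0)=1$.

For $t=\sigma(1,f,g,\eta)\in T$, put
$$\ell_2(t,x)=\sigma f(x),\qquad\ell_3(t,x)=\sigma g(x).$$
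These functions are linear in $t$ and affine in $x$. So we can write $\ell_i(t,x)=\langle t,A_ix+c_i\rangle$ with fixed linear maps $A_i$ and vectors $c_i$. On the polytope $K=B\times T$, define
$$F_1(x,t)=(0,\Psi(t)),\qquad F_i(x,t)=(A_i^*t,\,-A_ix-c_i),\quad i=2,3.$$
These criteria have the properties listed in (iii). For $p=(x,t)$ and $z=(x',t')$, direct calculation gives
$$F(z)(p-z)=\bigl(\langle\Psi(t'),t-t'\rangle,\ \ell_2(t',x)-\ell_2(t,x'),\ \ell_3(t',x)-\ell_3(t,x')\bigr). \tag{7}$$

Suppose that $t=\sigma(1,u)$ with $\sigma>0$. By (5), there is $x'\in B$ with $\ell_2(t,x')\le0$ and $\ell_3(t,x')\le0$. Take $t'=\frac\sigma2(1,0)$. Then $\ell_i(t',\cdot)=0$ and $\Psi(t')=\frac\sigma2(1,0)$. The first component of (7) equals $\sigma^2/4$, and the other two are nonnegative. Hence $(x,t)$ is not a solution.

Now let $t=0$, and write $t'=\sigma'(1,u')$ with $u'=(f,g,\eta)$. By (3), the vector (7) equals
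$$\bigl(-\sigma'^2\rho(u')^2,\ \sigma'f(x),\ \sigma'g(x)\bigr).$$
It belongs to $\mathbb R^3_+\setminus\{0\}$ if and only if $\sigma'>0$, $u'\in Z$ and $x\in R(f,g)$. Therefore
$$\operatorname{Sol}(F,K)=\Bigl(B\setminus\bigcup_{(f,g)\in Z_0}R(f,g)\Bigr)\times\{0\},$$
which is homeomorphic to $X$ by Lemma 4.2. □

For instance, every compact manifold of positive dimension, the Menger curve, and the product of a Cantor set with an interval are solution sets of monotone problems, up to homeomorphism. A two-point space is not. Theorem 4.1 also has a consequence for the variational analysis of $N$.

**Corollary 4.1** *There is a problem with three Lipschitz monotone criteria on a polytope such that $\operatorname{gph}N$ is not locally closed at any point $(x,0)$ with $x\in\operatorname{Sol}(F,K)$.*

*Proof* Apply Theorem 4.1 to $X=([0,1]\setminus\mathbb Q)\times[0,1]$. No point of this space has a compact neighbourhood. If $\operatorname{gph}N$ were locally closed at $(x,0)$, then $x$ would have a compact neighbourhood in $N^{-1}(0)$. □

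Thus the local closedness required by the usual coderivative criteria for stability does not follow from monotonicity and Lipschitz continuity of the data.

We now show that three criteria are needed in Theorem 4.1.

**Theorem 4.2** *Let $S=\mathbb R^2_+$ and let $F$ be monotone. Then $\operatorname{Sol}(F,K)$ is the union of a connected set and two convex sets. In particular, it has at most three connected components.*

*Proof* By Proposition 2.1(i), $\Sigma$ is upper semicontinuous with nonempty connected values. Hence
$$P=\bigcup_{\lambda\in\operatorname{int}\mathbb R^2_+}\Sigma(\lambda)$$
is connected. By Proposition 2.1(ii), the solution set is the union of $P$ and its own intersections with $\Sigma((1,0))$ and $\Sigma((0,1))$.

A point $x\in K$ belongs to $\operatorname{Sol}(F,K)\cap\Sigma((1,0))$ if and only if, for every $z\in K$,
$$F(z)(x-z)\in\{y\mid y_1<0\}\cup\{y\mid y_1=0,\ y_2\le0\}.$$
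The set on the right is convex, and the left side is affine in $x$. This intersection is therefore convex. The other intersection is treated in the same way. □

The next example shows that three components occur, even for affine data.

**Example 4.1** On $\mathbb R^3$, consider the monotone affine maps
$$H(u,v,w)=(-v,\,u+v,\,0),\qquad J(u,v,w)=(u+w,\,v+1,\,-u).$$
The only zero of $J$ is $b=(0,-1,0)$. On $K=[-2,2]^3\times[-2,2]^3$, put
$$F_1(a,a')=(H(a),J(a')),\qquad F_2(a,a')=(J(a),H(a')).$$
Let $p=(0,b)$. For $z=(u,v,w,u',v',w')$, we have
$$\langle F_1(z),p-z\rangle=-v^2-u'^2-(v'+1)^2.$$
If this number is nonnegative, then it is zero and $\langle F_2(z),p-z\rangle=-u^2\le0$. Hence $p$ is a solution.

A solution $x=(a,a')$ near $p$, with $a=(u,v,w)$, lies in $\operatorname{int}K$. By Proposition 2.1, it satisfies $\lambda_1F_1(x)+\lambda_2F_2(x)=0$ for some nonzero $\lambda\ge0$. If $\lambda_2>0$, the first three equations give $u=0$ and $v+w=-1$, which is impossible near $p$. Thus $\lambda_2=0$, $a=(0,0,w)$ and $a'=b$. For $z=((-w/2,0,w),b)$, we get $F(z)(x-z)=(0,w^2/4)$. Hence $w=0$.

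So $p$ is an isolated solution, and it does not belong to the nonempty set $P$ in the proof of Theorem 4.2. By symmetry, the same holds for $(b,0)$. The solution set has exactly three components.

Finally, we extend the mechanism of this example to more criteria. This shows that complicated solution sets do not depend on the nonsmoothness of $\Psi$.

**Theorem 4.3** *Let $X=\{\xi\in\mathbb R^r\mid p_1(\xi)\ge0,\dots,p_l(\xi)\ge0\}$ be nonempty and compact, where $r\ge1$ and the $p_j$ are polynomials. There is a problem with $r+2$ monotone affine criteria on a polytope whose solution set has an open and closed subset homeomorphic to $X$.*

*Proof* After a translation, we may assume that $X\subset(0,\infty)^r$. Let $d\ge1$ bound the degrees of the $p_j$, and put $\Phi(\xi)=(\xi^\alpha)_{|\alpha|\le d}$. Write $p_j=\tilde p_j\circ\Phi$ with $\tilde p_j$ linear. Choose $M$ so large that the polytope
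$$B=\{x=(x_\alpha)\mid x_0=1,\ |x_\alpha|\le M,\ \tilde p_j(x)\ge0\text{ for all }j\}$$
contains $\Phi(X)$. Then $\Phi(\xi)\in B$ if and only if $\xi\in X$.

Let $y=(x,w)\in B\times[-1,1]$. Define linear maps $A_0,\dots,A_r$ with values in $\mathbb R^I$, where $I$ consists of the index $0$ and the pairs $(\alpha,j)$ with $|\alpha|<d$ and $1\le j\le r$. They are determined by the identities
$$\Bigl(\sum_{i=0}^r\lambda_iA_iy\Bigr)_0=\Bigl(\sum_{i=0}^r\lambda_i\Bigr)w,\qquad \Bigl(\sum_{i=0}^r\lambda_iA_iy\Bigr)_{(\alpha,j)}=\lambda_0x_{\alpha+e_j}-\lambda_jx_\alpha, \tag{8}$$
where $e_j$ is the $j$th unit multi-index. Let $\epsilon\in\mathbb R^I$ be the unit vector with index $0$. On
$$K=(B\times[-1,1])\times[-1,1]^I\times[-1,1]^I,$$
consider the monotone affine criteria
$$F_*(y,u,v)=(0,\,-v,\,u+v),\qquad F_i(y,u,v)=(-A_i^*u,\,A_iy,\,\epsilon),\quad0\le i\le r.$$
Let $O$ be the relatively open subset of $K$ on which $|w|<1$, $\|u\|_\infty<1$ and $\|v\|_\infty<1$.

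Take a solution in $O$. By Proposition 2.1, there is a nonzero vector $(\lambda_*,\lambda_0,\dots,\lambda_r)\ge0$ such that the $w$-, $u$- and $v$-components of $\lambda_*F_*+\sum_i\lambda_iF_i$ vanish at this point. With $\mu=\sum_{i=0}^r\lambda_i$, the components corresponding to $w$, $u_0$ and $v_0$ give
$$\mu u_0=0,\qquad-\lambda_*v_0+\mu w=0,\qquad\lambda_*(u_0+v_0)+\mu=0.$$
If $\mu>0$, these equations imply $w=-1$, a contradiction. Hence $\mu=0$ and $\lambda_*>0$. It follows that $u=v=0$.

For $p=(y,0,0)$ and $z=(y',u',v')$, we have $\langle F_*(z),p-z\rangle=-\|v'\|^2$. Thus $z$ can reject $p$ only if $v'=0$. In that case
$$\langle F_i(z),p-z\rangle=-\langle u',A_iy\rangle,\qquad0\le i\le r.$$
By Stiemke's theorem of the alternative, no $u'$ makes this vector nonnegative and nonzero if and only if $\sum_i\lambda_iA_iy=0$ for some $\lambda_0,\dots,\lambda_r>0$. By (8), this means that $w=0$ and $x=\Phi(\xi)$, where $\xi_j=\lambda_j/\lambda_0$. Consequently,
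$$\operatorname{Sol}(F,K)\cap O=\{((\Phi(\xi),0),0,0)\mid\xi\in X\}.$$
This set is homeomorphic to $X$. It is compact, and it is open in the solution set. □

**Remark 4.1** Taking $r=1$ and $X$ finite, we see that three monotone affine criteria on polytopes produce arbitrarily many connected components. For the same data, the solution sets of the Stampacchia problem are connected by [7]. Theorem 4.3 describes only a part of the solution set. We have not classified the entire solution sets of affine or differentiable monotone problems.
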